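# Robust Appointment Scheduling with Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clinic, the harm done by a delay is rarely proportional to its length. Mittal, Schulz and Stiller (2014) solved the robust appointment scheduling problem in closed form and approximated its ordering version. They assumed linear overage (delay) costs and one common underage (idle time) rate. We extend both results to nonlinear overage costs.

When jobs can be reordered and share an underage rate, we give a polynomial-time approximation scheme for overage costs that are multiples of a constant number of nondecreasing piecewise polynomial functions. These functions need not be convex or continuous. No fully polynomial scheme exists unless P = NP. If every job has its own such function, we obtain a $(5+\epsilon)$-approximation.

For a fixed order and linear underage costs, we identify two tractable cases. If the rates are nondecreasing, a one-pass balancing rule is optimal for all nondecreasing left-continuous overage costs. If the rates are arbitrary positive numbers, convex piecewise linear overage costs admit an exact polynomial-time algorithm. The problem becomes NP-hard when both the order of the rates and convexity are dropped. It is also NP-hard when underage and overage costs are both convex and piecewise linear.

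**Keywords and phrases** Robust Optimization, Appointment Scheduling, Nonlinear Costs, Approximation Algorithms

## 1 Introduction

We study robust appointment scheduling with nonlinear costs. A single facility, such as an operating room, serves jobs whose durations are only known to lie in given intervals. Appointments are announced in advance. A job that ends before the next appointment leaves the facility idle and incurs an *underage* cost. A job that ends after it incurs an *overage* cost and passes its delay on. The aim is to minimize the total cost in the worst case.

Mittal, Schulz and Stiller [13] introduced this model with linear costs and a common underage rate. They proved that a closed-form *balanced schedule* is optimal for a fixed order. Its formula turns the choice of an order into a single-machine problem $1||\sum w_jf(C_j)$, which has a polynomial-time approximation scheme (PTAS).

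A constant price per idle minute is a natural description of an opportunity cost. A constant price per minute of delay is harder to defend. Short delays may be tolerated, a fixed compensation may be due once a threshold is passed, and some limits may not be exceeded at all. With such costs the formula of [13] is lost, and so is its reduction to single-machine scheduling.

Our contributions are the following.

**Ordering with Nonlinear Costs.** For a common underage rate, we give a PTAS when the overage costs are job-dependent multiples of a constant number of nondecreasing piecewise polynomial functions. This covers weighted quadratic costs, grace periods, capped costs and fixed penalties. A single step function already makes the problem strongly NP-hard. Without a bound on the number of functions, we give a $(5+\epsilon)$-approximation algorithm. To our knowledge, earlier guarantees for ordering in this model all require linear costs.

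**Balancing without Convexity.** If the order is fixed and the marginal underage costs are positive and do not decrease along the sequence, a balanced schedule is optimal for all nondecreasing left-continuous overage costs. Jumps and infinite values are allowed.

**Arbitrary Underage Rates.** For a fixed order, arbitrary positive underage rates and convex piecewise linear overage costs, we compute an optimal schedule in polynomial time. The best published guarantee we know of is a factor of 2 [15]. Two NP-hardness results show that neither the convexity of the overage costs nor the linearity of the underage costs can be dropped.

### Related Work

The closest work after [13] is by Schulz and Udwani [15]. For a fixed order, they give a 2-approximation for job-dependent convex piecewise linear costs. They find closed-form optima for linear costs under conditions that include nondecreasing underage rates. They also give an iterative algorithm that is optimal for convex piecewise linear costs under additional assumptions. We therefore claim no novelty for the convex piecewise linear case of our balancing theorem. What it adds is that overage costs need not be convex, continuous or finite.

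For ordering with linear costs and a common underage rate, an efficient PTAS follows from [13] together with Stiller and Wiese [16] or Megow and Verschae [12]. We do not improve on it in that special case. Schulz and Udwani [15] give a 1.0604-approximate ratio rule for the same case, and prove strong NP-hardness for job-dependent rates. Gmeiner and Schulz [7] relate the common-rate problem to airplane refueling, and Harks [9] proves both problems NP-complete.

Bauerhenne, Kolisch and Schulz [2] study a related robust model with waiting time guarantees, no-shows and a fixed session length. In the stochastic model, Ge et al. [6] extend the algorithmic result of Begen and Queyranne [3] to piecewise linear costs, under a condition that limits the growth of underage rates along the sequence.

Several of our tools have known origins. The $n+1$ critical scenarios of Section 3 come from [13]. Section 4 uses the classical base-stock argument of inventory theory; see [11] for an earlier use of inventory models in appointment scheduling. Lemma 19 adapts the weight-space technique of Megow and Verschae [12], which builds on Afrati et al. [1]. Our final dynamic program uses standard rounding for multi-objective paths, as in [14].

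## 2 Appointment Scheduling and Ordering with General Costs

An instance consists of a set $N=\{1,\dots,n\}$ of jobs. Job $i$ has an interval $[\underline p_i,\overline p_i]$ of possible processing times, a continuous underage cost $U_i:[0,\infty)\to[0,\infty)$, and a left-continuous overage cost $O_i:[0,\infty)\to[0,\infty]$. All cost functions are nondecreasing and vanish at $0$. We write $\Delta_i=\overline p_i-\underline p_i$, $\Delta(R)=\sum_{i\in R}\Delta_i$ and $x^+=\max(x,0)$.

In the *robust appointment scheduling problem*, jobs are served in the order $1,\dots,n$. A schedule is a vector $A=(A_1,\dots,A_{n+1})$ with $A_1=0$. In a scenario $P\in\prod_i[\underline p_i,\overline p_i]$, the completion times are $C_i=\max(A_i,C_{i-1})+p_i$, where $C_0=0$. We minimize

$$F(A)=\sup_P\sum_{i=1}^n\Big(U_i\big((A_{i+1}-C_i)^+\big)+O_i\big((C_i-A_{i+1})^+\big)\Big).$$

In the *robust appointment scheduling and ordering problem* we also choose the order, and each job keeps its interval and its cost functions. The model of [13] is the case $U_i(x)=ux$, $O_i(x)=o_ix$.

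Underage costs are *linear* if $U_i(x)=u_ix$ with rates $u_i>0$. They are *ordered* if there are numbers $0<\gamma_0\le\dots\le\gamma_n$ such that all difference quotients of $U_i$ lie in $[\gamma_{i-1},\gamma_i]$. Linear costs with $u_1\le\dots\le u_n$ are ordered, with $\gamma_0=u_1$ and $\gamma_i=u_i$. The overage costs have *$d$ shapes* if the input partitions $N$ into classes $N_1,\dots,N_d$ and specifies $O_j=o_j\varphi_c$ for $j\in N_c$, with weights $o_j>0$.

In algorithmic statements, all data are rational and cost functions are piecewise polynomial. Such a function is given by its breakpoints and, for each piece, a full list of coefficients or the symbol $\infty$. Pieces are open on the left and closed on the right.

We prove two main results.

▶ **Theorem 1.** *The following hold for the robust appointment scheduling problem.*

*(a) If the underage costs are ordered, the balanced schedule of Definition 5 is optimal. It can be computed in polynomial time if all costs are piecewise linear.*

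*(b) If the underage costs are linear and the overage costs are finite, convex and piecewise linear, an optimal schedule can be computed in polynomial time.*

*(c) The problem is NP-hard for linear underage costs with nonincreasing rates and overage costs that consist of one step. It is also NP-hard when all costs are finite, convex and piecewise linear with at most two pieces.*

▶ **Theorem 2.** *Consider the robust appointment scheduling and ordering problem with a common linear underage cost and piecewise polynomial overage costs.*

*(a) For every fixed $\epsilon>0$, there is a polynomial-time $(5+\epsilon)$-approximation algorithm.*

*(b) For every fixed number of shapes, there is a PTAS.*

*(c) Already for one shape, the problem is strongly NP-hard and has no FPTAS unless P = NP.*

We identify a schedule with its vector of *slacks* $s_i=A_{i+1}-A_i-\underline p_i$, and a scenario with its *deviations* $\delta_i=p_i-\underline p_i\in[0,\Delta_i]$. The lateness $x_i=C_i-A_{i+1}$ satisfies

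$$x_0=0,\qquad x_i=x_{i-1}^++\delta_i-s_i. \tag{1}$$

Job $i$ has *delay* $x_i^+$ and *idle time* $(-x_i)^+$. Delays are nondecreasing in the deviations. If $s_i\ge0$, the idle time of job $i$ is at most $s_i$. As in the linear case [3, 13], negative slacks are never needed.

▶ **Lemma 3.** *From any schedule one can compute a schedule with nonnegative slacks and no greater cost.*

**Proof.** Put $A'_1=0$ and $A'_{i+1}=\max(A_{i+1},A'_i+\underline p_i)$. By induction, $A_i\le A'_i\le\max(A_i,C_{i-1})$ for all $i\le n+1$ in every scenario. Hence replacing $A$ by $A'$ changes no completion time or idle time, and increases no delay. ◀

## 3 Robust Appointment Scheduling (with Ordered Underage Costs)

In this section the job order is fixed and the underage costs are ordered. We compare two ways in which a day can continue from job $k$: all remaining jobs are short, or all are long. Extend $U_i$ to negative arguments by $U_i(x)=\gamma_ix$, which preserves the bounds on its difference quotients. For $s\in\mathbb R^n$, $x\ge0$ and $1\le k\le n+1$, define

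$$V_k(s)=\sum_{j\ge k}U_j(s_j),\qquad M_k(x;s)=\sum_{j\ge k}O_j\Big(\big(x+\sum_{i=k}^j(\Delta_i-s_i)\big)^+\Big),$$

$$G(s)=\max_{1\le k\le n+1}\Big(\sum_{i<k}U_i(s_i)+M_k(0;s)\Big).$$

▶ **Lemma 4.** *If $s\ge0$, then $G(s)\le F(s)$.*

**Proof.** Take $\delta_i=0$ for $i<k$ and $\delta_i=\Delta_i$ for $i\ge k$. By (1), job $i<k$ has idle time $s_i$, and job $j\ge k$ has lateness at least $\sum_{i=k}^j(\Delta_i-s_i)$. ◀

Both $V_k$ and $M_k$ depend only on $s_k,\dots,s_n$, so they can be balanced from the last job backwards.

▶ **Definition 5.** The *balanced schedule* $s^B$ is obtained by choosing, for $k=n,\dots,1$, the smallest $s_k\in[0,\Delta_k]$ with $M_k(0;s)\le V_k(s)$.

The choice $s_k=\Delta_k$ is always feasible, because it gives $M_k(0;s)=M_{k+1}(0;s)\le V_{k+1}(s)\le V_k(s)$. A smallest feasible value exists because, as functions of $s_k$, the term $M_k(0;s)$ is right-continuous and $V_k(s)$ is continuous.

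▶ **Theorem 6.** *For ordered underage costs, the balanced schedule is optimal, and*

$$F(s^B)=\sum_{i=1}^nU_i(s^B_i)=G(s^B)=\min_{s\in\mathbb R^n}G(s).$$

Abbreviate $V_k=V_k(s^B)$ and $M_k(x)=M_k(x;s^B)$. Jumps can prevent equality in Definition 5. The next lemma serves as a substitute.

▶ **Lemma 7.** *For all $k$ and all $x>0$, we have $M_k(0)\le V_k\le M_k(x)$.*

**Proof.** The first inequality holds by definition. We prove the second by backward induction, the case $k=n+1$ being trivial.

If $s_k^B=0$, then $M_k(x)\ge M_{k+1}(x+\Delta_k)\ge V_{k+1}=V_k$. Otherwise, let $0<\xi\le\min(x,s^B_k)$. The value $s_k^B-\xi$ is infeasible in Definition 5, so

$$M_k(x)\ge M_k(\xi)>U_k(s_k^B-\xi)+V_{k+1}.$$

Now let $\xi$ tend to $0$. ◀

▶ **Lemma 8.** *We have $F(s^B)\le V_1$.*

**Proof.** Fix a scenario. We show by backward induction that jobs $k,\dots,n$ cost at most $\max(V_k,M_k(x_{k-1}^+))$. By Lemma 7, this bound equals $V_k$ if $x_{k-1}\le0$, and equals $M_k(x_{k-1})$ otherwise.

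If $x_k\le0$, these jobs cost at most $U_k(s_k^B)+V_{k+1}=V_k$. If $x_k>0$, they cost at most $O_k(x_k)+M_{k+1}(x_k)$. This is at most $M_k(x_{k-1}^+)$, since $x_k\le x_{k-1}^++\Delta_k-s_k^B$. The case $k=1$ is the claim. ◀

The matching lower bound holds even for negative slacks, which will matter in Section 5.

▶ **Lemma 9.** *For every $s\in\mathbb R^n$, we have $G(s)\ge V_1$.*

**Proof.** Put $e_i=s_i-s_i^B$, and write $U_i(s_i)-U_i(s_i^B)=u_ie_i$ with $u_i\in[\gamma_{i-1},\gamma_i]$. Then $0<u_1\le\dots\le u_n$. Let $k\in\{1,\dots,n+1\}$ be the largest index that maximizes $\sum_{i<k}u_ie_i$. The maximum is nonnegative, so

$$\sum_{i<k}U_i(s_i)\ge\sum_{i<k}U_i(s_i^B). \tag{2}$$

If $k=n+1$, we are done. Otherwise, $\sigma_j=\sum_{i=k}^ju_ie_i$ is negative for all $j\ge k$. Summation by parts gives

$$\sum_{i=k}^je_i=\frac{\sigma_j}{u_j}+\sum_{i=k}^{j-1}\sigma_i\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)<0.$$

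Thus there is an $x>0$ with $\sum_{i=k}^je_i\le-x$ for all $j\ge k$. By Lemma 7, $M_k(0;s)\ge M_k(x)\ge V_k$. Adding this to (2) proves the lemma. ◀

**Proof of Theorem 6.** By Lemmas 4, 8 and 9, every $s\ge0$ satisfies

$$F(s)\ge G(s)\ge V_1\ge F(s^B)\ge G(s^B)\ge V_1.$$

Lemma 3 extends optimality to all schedules, and Lemma 9 identifies the minimum of $G$. ◀

For piecewise linear costs, $s_k^B$ is found by scanning the breakpoints of $M_k(0;s)-V_k(s)$ as a function of $s_k$. It is an endpoint, a breakpoint, or the root of a linear equation whose leading coefficient is a sum of input slopes. Each step therefore multiplies the common denominator of the slacks by an integer whose length is polynomial in the input size. This completes the proof of Theorem 1(a).

The recursion can also be explicit for curved costs. Let $U_j(x)=ux$ and $O_j(x)=o_jx^2$, and put $o_{\ge k}=\sum_{j\ge k}o_j$. Then $s_k^B=\Delta_k-d_k$, where $d_k$ is the nonnegative root of

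$$o_{\ge k}\,d_k^2+\Big(u+2\sum_{i>k}o_{\ge i}d_i\Big)d_k=u\Delta_k.$$

## 4 Robust Appointment Scheduling (with Arbitrary Underage Costs)

We keep the job order fixed. To prove Theorem 1(b), let $U_i(x)=u_ix$ with arbitrary positive rates, and let each $O_i$ be finite, convex and piecewise linear.

The function $F$ need not be convex. We relax the problem by letting an operator postpone the next job after seeing the current job finish. The operator pays for the extra idle time, and also for the resulting delay. Formally, set $W_{n+1}=0$ and, for $i=n,\dots,1$,

$$\Psi_i(x;s)=\min_{D\ge x^+}\big(u_i(D-x)+O_i(D)+W_{i+1}(D;s)\big),$$

$$W_i(D;s)=\max\big(\Psi_i(D-s_i;s),\ \Psi_i(D-s_i+\Delta_i;s)\big).$$

Put $\Gamma(s)=W_1(0;s)$. By induction, all these functions are finite, nonnegative and jointly convex in their arguments. The minima are attained because $u_i>0$.

Let $t_i$ be the smallest minimizer of $u_iD+O_i(D)+W_{i+1}(D;s)$ over $D\ge0$. By convexity, $D=\max(x,t_i)$ attains $\Psi_i(x;s)$. So the operator just waits until a time that does not depend on the scenario, and that time can be announced as the appointment.

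▶ **Lemma 10.** *Let $A$ be a schedule with slacks $s$, and define $A'_1=0$ and $A'_{i+1}=A_{i+1}+t_i$. Then $F(A')\le\Gamma(s)\le F(A)$.*

**Proof.** We suppress the argument $s$. For the second inequality, build a scenario job by job, choosing $\delta_i\in\{0,\Delta_i\}$ to attain the maximum in $W_i(x_{i-1}^+)$. Taking $D=x_i^+$ in $\Psi_i(x_i)$ shows that $W_i(x_{i-1}^+)-W_{i+1}(x_i^+)$ is at most the cost of job $i$. Sum over $i$.

For the first inequality, run $A'$ in any scenario. Let $y_i=C_i-A_{i+1}$ be the lateness measured against the old appointments. Put $D_0=0$ and $D_i=\max(y_i,t_i)$. Job $i$ starts at time $A_i+D_{i-1}$, so $y_i=D_{i-1}+\delta_i-s_i$. Under $A'$, it has idle time $D_i-y_i$ and delay $D_i-t_i\le D_i$. Its cost is thus at most

$$u_i(D_i-y_i)+O_i(D_i)=\Psi_i(y_i)-W_{i+1}(D_i)\le W_i(D_{i-1})-W_{i+1}(D_i).$$

The last step uses the convexity of $\Psi_i$. Summing over $i$ gives $\Gamma(s)$. ◀

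It remains to minimize $\Gamma$. The recursion branches at every job, but the number of linear pieces grows only additively.

▶ **Lemma 11.** *Given a rational $s$, one can compute in polynomial time the numbers $t_i$ and an affine function $\ell\le\Gamma$ with $\ell(s)=\Gamma(s)$. The encoding length of $\ell$ is polynomial in that of the instance, independently of $s$.*

**Proof.** A *line* is an expression $\alpha D+b$, where $\alpha$ is a number and $b$ is an affine function of the slack vector. A list of lines *represents* a function of $D$ and the slack vector if every line bounds it from below everywhere, and if at the given $s$ the maximum of the lines equals it for all $D$. The zero line represents $W_{n+1}$. We pass from $W_{i+1}$ to $W_i$ in three steps.

*Step 1.* Write $O_i$ as the maximum of its affine pieces, which also extends it to $\mathbb R$. Add each piece to each line, and keep one line for each piece of the upper envelope at $s$. The result represents $H=O_i+W_{i+1}$. The length of the list grows by at most the number of pieces of $O_i$. Read off $t_i$ from the envelope.

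*Step 2.* If $t_i=0$, some line that is tight at $0$ has slope at least $-u_i$. Let $\mu$ be its intercept. If $t_i>0$, two lines that are tight at $t_i$ have slopes $\alpha<-u_i\le\alpha'$. Let $\mu$ be the intercept of their convex combination with slope $-u_i$.

In both cases, $u_iD+H(D)\ge\mu$ for all $D\ge0$ and all slack vectors, with equality at $(t_i,s)$. Hence $-u_ix+\mu\le\Psi_i(x)$, with equality at $s$ for $x\le t_i$.

A line with slope $\alpha\ge-u_i$ satisfies $u_i(D-x)+\alpha D+b\ge\alpha x+b$ for $D\ge x$, so it also bounds $\Psi_i$ from below. At $s$ and for $x>t_i$, we have $\Psi_i(x)=H(x)$, and one of these lines is tight. These lines and $-u_ix+\mu$ therefore represent $\Psi_i$.

*Step 3.* Replace each line $\alpha x+b$ by $\alpha D+(b-\alpha s_i+\alpha^+\Delta_i)$, treating $s_i$ as a variable. The new list represents $W_i$.

Let $\ell$ be the intercept of a line for $W_1$ that is tight at $(0,s)$. To bound its size, let $Q$ be a common denominator of the instance data, and let $\Lambda$ be the sum of all input slopes and rates. Every slope in the computation is a multiple of $1/Q$ of absolute value at most $\Lambda$. Convex combinations do not increase the largest absolute value of a coefficient, so all coefficients are at most exponential in the instance size. Each job introduces at most one convex combination, which multiplies the common denominator by $Q(\alpha'-\alpha)\le2Q\Lambda$. The final common denominator is thus at most $Q^2(2Q\Lambda)^n$. ◀

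**Proof of Theorem 1(b).** By Lemma 11, the epigraph of $\Gamma$ is a polyhedron defined by inequalities of polynomial encoding length, and it has a polynomial-time separation oracle. Linear optimization over such a polyhedron takes polynomial time [8, Theorem 6.4.9]. Since $\Gamma\ge0$, we obtain a minimizer $s$. By Lemma 10, the corresponding schedule $A'$ satisfies $F(A')\le\min\Gamma\le\inf F$. Lemma 3 makes its slacks nonnegative. ◀

The next two lemmas prove Theorem 1(c). Both reduce from the NP-complete problem Partition [5]. There we are given positive integers $w_1,\dots,w_m$ with even sum $2B$, and we ask for a set $I$ with $w(I)=\sum_{g\in I}w_g=B$. In both reductions, $\underline p_i=0$ for all jobs.

▶ **Lemma 12.** *The problem is NP-hard for linear underage costs with nonincreasing rates and one-step overage costs.*

**Proof.** Take $n=2m+1$ jobs with rates

$$u_{2g}=2B(m-g+1),\qquad u_{2g-1}=u_{2g}+w_g,\qquad u_n=1.$$

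These rates are nonincreasing. Put $K=\sum_gu_{2g}$, $T=K+B$ and $L=T+1\ge2m$. Let $\Delta_1=L$, and let $\Delta_i=0$ for $i>1$. With brackets denoting indicators, set

$$O_{2g-1}(x)=w_g[x>L-g],\qquad O_{2g}(x)=L\,[x>L-g],\qquad O_n(x)=K\,[x>0].$$

For a set $I$, let $s^I$ give one unit of slack to job $2g-1$ if $g\in I$, and to job $2g$ otherwise. All other slacks are zero.

Suppose $w(I)=B$, and use $s^I$. If $\delta_1\le m$, there is no overage cost, and the underage cost is at most $K+w(I)=T$. If $\delta_1>m$, there is no idle time, and the overage cost is at most $K+2B-w(I)=T$.

Conversely, let $s\ge0$ have cost at most $T$, and put $S_j=s_1+\dots+s_j$. The scenario $\delta_1=0$ gives $S_n\le\sum_ju_js_j\le T<L$. In the scenario $\delta_1=L$, job $j$ therefore has delay $L-S_j>0$, and job $n$ costs $K$. It follows that $S_{2g}\ge g$ for all $g$, and that $I=\{g:S_{2g-1}\ge g\}$ has $w(I)\ge B$.

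The prefix sums of $s$ dominate those of $s^I$. As the rates are nonincreasing,

$$T\ge\sum_ju_js_j\ge\sum_ju_js_j^I=K+w(I).$$

Hence $w(I)=B$. ◀

▶ **Lemma 13.** *The problem is NP-hard for finite convex costs with at most two linear pieces.*

**Proof.** Put $K=43mB$, $T=K+20B$ and $\Omega=7KT$. The sequence begins with a job $0$, followed by one *gadget* $a_g,b_g,c_g$ for each $g=1,\dots,m$.

| job | $\Delta$ | $U(x)$ | $O(x)$ |
|---|---|---|---|
| $0$ | $1+23B$ | $Kx$ | $\Omega(x-23B)^+$ |
| $a_g$ | $10w_g$ | $3x$ | $x$ |
| $b_g$ | $0$ | $2(x-6w_g)^+$ | $0$ |
| $c_g$ | $0$ | $x+(x-2w_g)^+$ | $0$ if $g<m$; $\ \Omega(x-20B)^+$ if $g=m$ |

Suppose $w(I)=B$. Give job $0$ slack $1$. Give gadget $g$ the slacks $(0,11w_g,2w_g)$ if $g\in I$, and $(2w_g,6w_g,2w_g)$ otherwise. The gadgets receive $23B$ in total. There are two cases.

*Case 1: $\delta_0\le1$.* Job $0$ costs at most $K$ and has no delay. Consider a gadget entered without delay. Write $w=w_g$, and let $x$ be the lateness of $a_g$. If $g\in I$, then $x\in[0,10w]$, and the gadget costs $x+2(5w-x)^++2w\le12w$. If $g\notin I$, then $x\in[-2w,8w]$, and it costs $3(-x)^++\min(x^+,6w)+2w\le8w$. No delay leaves the gadget in either case. The total is at most $K+20B=T$.

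*Case 2: $\delta_0>1$.* Job $0$ has no idle time. Delays are largest when all deviations are maximal. Then there is no idle time at all, job $0$ has delay $23B$, and job $c_m$ has delay $20B$. So the two terms involving $\Omega$ always vanish. No delay exceeds $43B$, so the remaining overage cost is at most $K$. The underage cost is at most $\sum_{i\ne0}U_i(s_i)=20B$. Again the total is at most $T$.

Conversely, let $s\ge0$ have cost at most $T$. Consider a gadget with $w=w_g$ and slacks $s_a,s_b,s_c$ that is entered without delay. Put $\sigma=s_a+s_b$ and $z=\min(\sigma,10w)$. With deviation $0$, its first two jobs cost $f_1=3s_a+2(s_b-6w)^+$. With deviation $z$, they cost at least $f_2=z-s_a$. In both cases no delay reaches $c_g$, which therefore has idle time $s_c$. We have

$$\frac{f_1+3f_2}{4}\ge\frac34z,\qquad \frac{f_1+f_2}{2}\ge\sigma-6w+\frac z2,\qquad f_1\ge2\sigma-12w.$$

Using these bounds for $\sigma\le8w$, for $8w\le\sigma\le11w$ and for $\sigma\ge11w$, respectively, gives

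$$\max(f_1,f_2)\ge\tfrac43\sigma-\tfrac{14}3w+\tfrac16\operatorname{dist}(\sigma,\{8w,11w\}).$$

Job $c_g$ costs at least $\frac43s_c-\frac23w+\frac13|s_c-2w|$. Put $v_g=\sigma+s_c$ and $r_g=\operatorname{dist}(v_g,\{10w_g,13w_g\})$. One of the two deviations thus makes the gadget cost at least $\frac43v_g-\frac{16}3w_g+\frac16r_g$, and lets no delay leave it.

Choose these deviations together with $\delta_0=0$. With $e_0=s_0-1$ and $e_1=\sum_gv_g-23B$, the bound $T$ yields

$$Ke_0+\tfrac43e_1+\tfrac16\sum_gr_g\le0.$$

When all deviations are maximal, job $0$ has delay at least $23B-e_0$, and job $c_m$ has delay at least $20B-e_0-e_1$. Hence $e_0\ge-\xi$ and $e_0+e_1\ge-\xi$, where $\xi=T/\Omega=1/(7K)$. Adding $K\xi$ to the last display gives

$$\big(K-\tfrac43\big)(e_0+\xi)+\tfrac43(e_0+e_1+\xi)+\tfrac16\sum_gr_g\le\tfrac17.$$

All three terms are nonnegative, and $|e_1|\le(e_0+\xi)+(e_0+e_1+\xi)$. Therefore $|e_1|+\sum_gr_g<1$. Round each $v_g$ to the nearer of $10w_g$ and $13w_g$, and let $I$ index those rounded to $13w_g$. The rounded sum $20B+3w(I)$ is an integer at distance less than $1$ from $23B$. So $w(I)=B$. ◀

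## 5 Robust Appointment Scheduling and Ordering

From now on all jobs have the same linear underage cost, which we scale to rate $1$. Let $F(\pi)$ be the cost of the balanced schedule for an order $\pi$, and let $\mathrm{OPT}=\min_\pi F(\pi)$. As in [13], the task is to find an order, since Theorem 6 then supplies optimal appointments. We fix a rational $\epsilon\in(0,1]$.

When an order is under discussion, we number the jobs along it and put $X_k=\Delta_1+\dots+\Delta_k$. A *delay sequence* is a sequence $0=Y_0\le Y_1\le\dots\le Y_n$. It is *proper* if $X_k-Y_k$ is also nondecreasing. Define

$$G(\pi,Y)=\max_{0\le k\le n}\Big(X_k-Y_k+\sum_{j=1}^nO_j\big((Y_j-Y_k)^+\big)\Big). \tag{3}$$

▶ **Lemma 14.** *Every delay sequence satisfies $F(\pi)\le G(\pi,Y)$. Equality holds for some proper delay sequence. For that sequence, $0\le X_k-Y_k\le F(\pi)$ for all $k$, and $\sum_jO_j(Y_j)\le F(\pi)$.*

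**Proof.** With $s_i=\Delta_i-(Y_i-Y_{i-1})$, expression (3) equals $G(s)$. Proper sequences correspond to slacks $s_i\in[0,\Delta_i]$, and these include $s^B$. Apply Theorem 6. The last two bounds are read off from (3). ◀

For a constant $\beta\ge1$, a *$\beta$-test* is a polynomial-time procedure that receives a number $T>0$ and either fails or returns an order with $F(\pi)\le\beta T$. It may not fail when $T\ge\mathrm{OPT}$.

▶ **Lemma 15.** *A $\beta$-test yields a polynomial-time $(1+\epsilon)\beta$-approximation algorithm.*

**Proof.** Let $Q$ be a common denominator of the data, let $r$ bound the degrees of the pieces, and put $\lambda=(2Q)^{-r-1}$. We claim that every order has $F(\pi)=0$ or $F(\pi)\ge\lambda$.

If $O_j(X_j)=0$ for all $j$, then zero slack has cost $0$. Otherwise, take $j$ with $O_j(X_j)>0$. The point $X_j-1/(2Q)$ is interior to the piece containing $X_j$. A nonnegative nondecreasing polynomial that vanishes at an interior point vanishes identically. So $O_j$ is positive at that point, and hence at least $\lambda$. For the proper sequence of Lemma 14, either $X_j-Y_j\ge1/(2Q)$ or $O_j(Y_j)\ge\lambda$. This proves the claim.

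Run the test with $T=(1+\epsilon)^i\lambda/(2\beta)$ for $i=0,1,\dots$ until it succeeds. The slacks $s_j=\Delta_j$ show that $\mathrm{OPT}\le\Delta(N)$, so polynomially many rounds suffice. Success in the first round gives cost $0$. In any later round, the preceding failure shows that $T<(1+\epsilon)\mathrm{OPT}$. ◀

Our first algorithm uses the problem $1||\sum f_j$, in which jobs are sequenced on one machine to minimize a sum of nonnegative nondecreasing functions of their completion times. Like the 2-approximation in [15], it pays separately for slack and for delay.

▶ **Theorem 16.** *For a constant $\alpha$, an $\alpha$-approximation algorithm for $1||\sum f_j$ yields a $(1+\epsilon)(\alpha+1)$-approximation algorithm for the ordering problem with a common underage rate and piecewise polynomial overage costs.*

**Proof.** Given $T$, take processing times $\Delta_j$ and costs

$$f_j(x)=\min\big(O_j((x-T)^+),\,(\alpha+1)T\big).$$

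Jobs with $\Delta_j=0$ go first at no cost. Scaling makes the processing times and the relevant cost values integers of polynomial length. Run the given algorithm, and accept its order if the cost is at most $\alpha T$.

If $T\ge\mathrm{OPT}$, the proper sequence of an optimal order satisfies $(X_j-T)^+\le Y_j$ and $\sum_jO_j(Y_j)\le T$. The single-machine optimum is then at most $T$, so we accept.

In an accepted order, the cap $(\alpha+1)T$ is never reached. The delay sequence $Y_j=(X_j-T)^+$ therefore has $G(\pi,Y)\le T+\alpha T$. By Lemma 14 we have an $(\alpha+1)$-test, and Lemma 15 applies. ◀

Cheung, Mestre, Shmoys and Verschae [4] give a polynomial-time $(4+\epsilon)$-approximation algorithm for $1||\sum f_j$ for every $\epsilon>0$. Theorem 2(a) follows after rescaling $\epsilon$.

For a PTAS we must control all terms of the maximum in (3) at once. We first replace them by constantly many terms, by handing out slack in portions of equal size. Fix $T$ and put $\tau=\epsilon T$.

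▶ **Definition 17.** A *profile* $z$ is a sequence $0=z_0\le z_1\le\dots\le z_K$. It defines the nondecreasing function

$$Z(x)=\min\big\{y\ge0:\ x\le y+\tau\,|\{l:z_l\le y\}|\big\}.$$

The *loads* and the *value* of an order $\pi$ under $z$ are

$$\rho_l=\sum_jO_j\big((Z(X_j)-z_l)^+\big),\qquad \operatorname{val}(\pi,z)=\max_{0\le l\le K}(l\tau+\rho_l).$$

The minimum exists because the right-hand side of the constraint is increasing and right-continuous in $y$.

▶ **Lemma 18.** *(a) Every profile satisfies $F(\pi)\le\operatorname{val}(\pi,z)+\tau$.*

*(b) For every proper delay sequence $Y$ there is a profile $z$, with entries among the $Y_k$, such that $K\le G(\pi,Y)/\tau$ and $\operatorname{val}(\pi,z)\le G(\pi,Y)$.*

**Proof.** (a) The numbers $Y_k=Z(X_k)$ form a delay sequence. Given $k$, let $l$ be the largest index with $z_l\le Y_k$. Then $X_k-Y_k\le(l+1)\tau$ and $\sum_jO_j((Y_j-Y_k)^+)\le\rho_l$. Apply Lemma 14.

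(b) Put $S_k=X_k-Y_k$ and $K=\lfloor S_n/\tau\rfloor\le G(\pi,Y)/\tau$. For $0\le l\le K$, let $k_l$ be the first index with $S_{k_l}\ge l\tau$, and set $z_l=Y_{k_l}$. If $l=\lfloor S_k/\tau\rfloor$, then $z_0,\dots,z_l\le Y_k$ and $X_k\le Y_k+(l+1)\tau$. Hence $Z(X_k)\le Y_k$ for all $k$. Consequently, for every $l$,

$$l\tau+\rho_l\le S_{k_l}+\sum_jO_j\big((Y_j-Y_{k_l})^+\big)\le G(\pi,Y).\qquad ◀$$

Next we restrict the sets of jobs that can end a sequence to a family of polynomial size. The construction follows the ideas of [12]. We need its guarantee for every suffix separately, because several loads must be preserved at once, so we give a full proof.

▶ **Lemma 19.** *Let $J$ be a set of jobs with weights $o_j>0$. For fixed $\epsilon$, one can compute in polynomial time a family $\mathcal R$ of subsets of $J$ with the following property. Every chain of subsets of $J$ has an inclusion-preserving map $R\mapsto R'$ into $\mathcal R$ that fixes $\emptyset$ and $J$ and satisfies*

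$$\Delta(R')\ge\Delta(R),\qquad o(R')\le(1+\epsilon)\,o(R).$$

**Proof.** Let $\eta=1/\lceil10/\epsilon\rceil$ and $q=1+\eta$. We repeatedly use $\sum_{r=0}^tq^r\le2q^t/\eta$. Scale the smallest weight to $1$, and round all weights up to powers of $q$. Until the last sentence of the proof, weights are the rounded ones.

List the jobs of each weight by nonincreasing $\Delta_j$. Replace each set of the chain by the set that takes the same number of jobs from the front of each list. This preserves inclusions and weights, and does not decrease $\Delta$. So we may assume that the chain has this form.

Consider the levels $t=0,\dots,\lceil\log_qo(J)\rceil$. Let $L_t$ be the list of jobs of weight at most $\eta^2q^t$, sorted by nonincreasing $\Delta_j/o_j$. Let $Q_t$ be the largest set of the chain with weight at most $q^t$, or $\emptyset$ if there is none. With $Q_{-1}=\emptyset$, put

$$H_t=(Q_t\setminus Q_{t-1})\setminus L_t,\qquad c_t=o\big((Q_t\setminus Q_{t-1})\cap L_t\big).$$

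Then $|H_t|\le\eta^{-2}$.

*Replacing the light jobs.* Set $S_{-1}=\emptyset$ and $S_t=S_{t-1}\cup H_t\cup P_t$. Here $P_t$ is the shortest prefix of $L_t$ with $o(P_t\setminus S_{t-1})\ge c_t$, or all of $L_t$ if no such prefix exists. The prefix adds weight at most $c_t+\eta^2q^t$, so

$$o(S_t)\le o(Q_t)+\eta^2\sum_{r=0}^tq^r\le(1+2\eta)q^t. \tag{4}$$

For $\theta\ge0$, let $J_\theta=\{j:\Delta_j/o_j\ge\theta\}$. We show by induction on $t$ that $o(S_t\cap J_\theta)\ge o(Q_t\cap J_\theta)$.

Every job of $Q_t$ lies in $L_t$ or in some $H_r$ with $r\le t$. So the inequality is immediate if $L_t\cap J_\theta\subseteq S_t$. Otherwise, $P_t$ stops before some job of $J_\theta$. Then $P_t\subseteq J_\theta$, and $P_t$ adds weight at least $c_t$. Moreover, $H_t$ is disjoint from $S_{t-1}\cup P_t$, which is contained in $Q_{t-1}\cup L_t$. Thus, from level $t-1$ to level $t$, the left-hand side grows by at least $o(H_t\cap J_\theta)+c_t$. The right-hand side grows by at most this amount, which completes the induction.

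Since $\Delta(R)=\int_0^\infty o(R\cap J_\theta)\,d\theta$ for every set $R$, we conclude that $\Delta(S_t)\ge\Delta(Q_t)$.

*Forgetting old levels.* Let $E_t$ consist of the first $\eta^{-2}$ jobs of each weight at most $q^t$ (all of them, if there are fewer), together with the longest prefix of $L_t$ of weight at most $2q^t$. This set does not depend on the chain, and $o(E_t)\le3\eta^{-3}q^t$.

The set $E_t$ contains $P_t$ by (4). It also contains $H_t$, because $Q_t$ takes jobs from the front of each weight list and has at most $\eta^{-2}$ jobs outside $L_t$.

Choose a constant $h$ with $q^h\ge6\eta^{-5}$, and put $B_t=\bigcup_{0\le r\le t-h}E_r$. Then $o(B_t)\le6\eta^{-4}q^{t-h}\le\eta q^t$. The sets

$$S_t\cup B_t=B_t\cup\bigcup_{\max(0,\,t-h+1)\le r\le t}(H_r\cup P_r)$$

form a chain and have weight at most $(1+3\eta)q^t$. Each is specified by $t$, at most $h\eta^{-2}$ individual jobs, and at most $h$ prefix lengths. Let $\mathcal R$ consist of $\emptyset$, $J$, and all sets with such a specification. This family can be listed in polynomial time.

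Finally, map a set $R\notin\{\emptyset,J\}$ of the chain to $R'=S_t\cup B_t$, where $t$ is the smallest level with $o(R)\le q^t$. Then $R\subseteq Q_t$, so $\Delta(R')\ge\Delta(R)$. Also $q^t\le q\,o(R)$. In terms of the original weights, the loss is at most a factor $q^2(1+3\eta)\le1+\epsilon$. ◀

Now let the number of shapes be constant. Apply Lemma 19 to each class $N_c$, and from here on let $\mathcal R$ denote the family of all unions of one set per class. It still has polynomial size.

A *batching* $\mathcal B$ is an ordered partition of $N$ into nonempty batches, such that the union of any final segment of batches belongs to $\mathcal R$. We regard a batch $B$ as one job with interval length $\Delta(B)$ and overage cost $\sum_{j\in B}O_j$. Lemmas 14 and 18 then apply to batchings.

Let $\mathcal Z$ be the set of nonnegative multiples of $\tau/n$ that lie in an interval

$$[\Delta(N\setminus R)-T-3\tau,\ \Delta(N\setminus R)],\qquad R\in\mathcal R.$$

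This set has size $O(|\mathcal R|n/\epsilon)$.

▶ **Lemma 20.** *If $T\ge\mathrm{OPT}$, there are a batching $\mathcal B$ and a profile $z$ with at most $1/\epsilon+4$ entries, all in $\mathcal Z$, such that $\operatorname{val}(\mathcal B,z)\le T+3\tau$.*

**Proof.** Let $\pi$ be an optimal order. Lemmas 14 and 18(b) give a profile $z^*$, with function $Z^*$, such that $\operatorname{val}(\pi,z^*)\le T$.

Let $R_k$ be the set of jobs after position $k$ in $\pi$. Applying Lemma 19 in each class gives sets $N=R'_0\supseteq\dots\supseteq R'_n=\emptyset$ in $\mathcal R$ with

$$\Delta(R'_k)\ge\Delta(R_k),\qquad o(R'_k\cap N_c)\le(1+\epsilon)\,o(R_k\cap N_c).$$

Let $\mathcal B$ consist of the nonempty sets $R'_{k-1}\setminus R'_k$. The batch with index $k$ has prefix sum $\Delta(N\setminus R'_k)\le X_k$.

Fix a class $c$ and an index $l$. The function $\psi(x)=\varphi_c((Z^*(x)-z_l^*)^+)$ is nondecreasing. Given $\theta\ge0$, let $k\ge1$ be the first index with $\psi(X_k)>\theta$, or $n+1$ if there is none. Under $\pi$, the jobs whose prefix sum has $\psi$-value above $\theta$ are exactly those of $R_{k-1}$. Under $\mathcal B$, the jobs whose batch has this property all lie in $R'_{k-1}$.

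Comparing their weights in $N_c$ and integrating over $\theta$ shows that the contribution of class $c$ to $\rho_l$ grows by a factor of at most $1+\epsilon$. Hence $\operatorname{val}(\mathcal B,z^*)\le T+\tau$. By Lemma 18(a), $F(\mathcal B)\le T+2\tau$.

The entries of $z^*$ need not lie in $\mathcal Z$, so we derive a new profile from $\mathcal B$. Take a proper delay sequence $Y$ for $\mathcal B$ with $G(\mathcal B,Y)\le T+2\tau$. Round each increment $Y_k-Y_{k-1}$ down to a multiple of $\tau/n$. The sequence remains proper, no difference $Y_j-Y_k$ with $j\ge k$ increases, and each $Y_k$ decreases by at most $\tau$. The rounded sequence therefore has $G(\mathcal B,Y)\le T+3\tau$. By (3), all its entries lie in $\mathcal Z$. Lemma 18(b) now gives $z$. ◀

**Proof of Theorem 2(b).** We construct a $(1+5\epsilon)$-test. Given $T$, enumerate the polynomially many profiles allowed in Lemma 20. For each of them, form the acyclic graph on $\mathcal R$ with an arc from $R$ to every $R'\subsetneq R$. For $l=0,\dots,K$, give this arc the $l$-th length

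$$\sum_{j\in R\setminus R'}O_j\Big(\big(Z(\Delta(N\setminus R'))-z_l\big)^+\Big).$$

Paths from $N$ to $\emptyset$ correspond to batchings, and their lengths are the loads. Every path has at most $n$ arcs.

Delete all arcs with an infinite length, and round the other lengths up to multiples of $\tau/n$. This adds at most $\tau$ to each length of a path. Processing the nodes in topological order, compute for each node all rounded length vectors of paths from $N$ whose entries are at most $T+4\tau$. There are at most $(n/\epsilon+4n+1)^{K+1}$ vectors per node, which is polynomial for fixed $\epsilon$.

Accept a path to $\emptyset$ if, for every $l$, its $l$-th rounded length is at most $T+4\tau-l\tau$. By Lemma 20, some profile has such a path whenever $T\ge\mathrm{OPT}$.

Given an accepted path, list its batches in order, with the jobs of each batch in arbitrary order. In the resulting order $\pi$, the prefix sum of each job is at most that of its batch. By monotonicity, $\operatorname{val}(\pi,z)\le T+4\tau$. Lemma 18(a) gives $F(\pi)\le(1+5\epsilon)T$. Lemma 15 and a rescaling of $\epsilon$ complete the proof. ◀

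The matching hardness result arises because expensive idle time turns the problem into ordinary single-machine scheduling. Höhn and Jacobs [10] proved that problem strongly NP-hard for a piecewise linear cost function. A direct reduction in the same spirit suffices here.

**Proof of Theorem 2(c).** An instance of the strongly NP-complete problem 3-Partition [5] consists of an integer $B$ and integers $w_1,\dots,w_{3m}\in(B/4,B/2)$ with sum $mB$. Put $\Delta_j=w_j$, $\varphi(x)=\min(\lceil x/B\rceil,m)$ and $o_j=w_j/\kappa$, where $\kappa=m^2B+1$.

For any order, zero slack costs $\sum_jo_j\varphi(X_j)<1$. The proper sequence of Lemma 14 thus has $X_j-1<Y_j\le X_j$, and so $\varphi(Y_j)=\varphi(X_j)$. It follows that

$$\kappa F(\pi)=\sum_jw_j\lceil X_j/B\rceil\ \ge\ \int_0^{mB}\lceil x/B\rceil\,dx=\frac{Bm(m+1)}2.$$

Equality holds exactly when each of $B,2B,\dots,mB$ is a prefix sum. Some order has this property if and only if a 3-partition exists. This proves strong NP-hardness. Since $\kappa F(\pi)$ is an integer below $\kappa$, an FPTAS run with accuracy $1/\kappa$ would decide 3-Partition in pseudo-polynomial time. ◀

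We leave two questions unanswered. The first is whether the ordering problem with a common underage rate has a PTAS when the number of shapes is unbounded. The second is whether the factor 2 of [15] can be improved for the fixed-order problem with convex underage and overage costs, which Lemma 13 shows to be NP-hard.

## References

1. F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. In *FOCS*, 1999.
2. C. Bauerhenne, R. Kolisch, and A. S. Schulz. Robust appointment scheduling with waiting time guarantees. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0852. Also arXiv:2402.12561.
3. M. A. Begen and M. Queyranne. Appointment scheduling with discrete random durations. *Mathematics of Operations Research*, 36:240–257, 2011.
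4. M. Cheung, J. Mestre, D. B. Shmoys, and J. Verschae. A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM Journal on Discrete Mathematics*, 31:825–838, 2017.
5. M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
6. D. Ge, G. Wan, Z. Wang, and J. Zhang. A note on appointment scheduling with piecewise linear cost functions. *Mathematics of Operations Research*, 39:1244–1251, 2014.
7. S. Gmeiner and A. S. Schulz. Block stacking, airplane refueling, and robust appointment scheduling. arXiv:2602.11366, 2026.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
9. T. Harks. NP-completeness of the airplane refueling problem. arXiv:2612.10978, 2026.
10. W. Höhn and T. Jacobs. On the performance of Smith's rule in single-machine scheduling with nonlinear cost. *ACM Transactions on Algorithms*, 11(4), 2015.
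11. H.-Y. Mak, Y. Rong, and J. Zhang. Sequencing appointments for service systems using inventory approximations. *Manufacturing & Service Operations Management*, 16:251–262, 2014.
12. N. Megow and J. Verschae. Dual techniques for scheduling on a machine with varying speed. *SIAM Journal on Discrete Mathematics*, 32:1541–1571, 2018.
13. S. Mittal, A. S. Schulz, and S. Stiller. Robust appointment scheduling. In *APPROX/RANDOM*, LIPIcs 28, pages 356–370, 2014.
14. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. In *FOCS*, pages 86–92, 2000.
15. A. S. Schulz and R. Udwani. Robust appointment scheduling with heterogeneous costs. In *APPROX/RANDOM*, LIPIcs 145, pages 25:1–25:17, 2019. Also arXiv:2611.01478.
16. S. Stiller and A. Wiese. Increasing speed scheduling and flow scheduling. In *ISAAC*, pages 279–290, 2010.
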